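# A Short Proof of Constant Factor Approximation of Vertex-Cuts in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Amir, Krauthgamer and Rao on minimum quotient vertex-cuts in planar graphs. For nonnegative integer vertex costs and weights, and $0<\epsilon\le1$, the approximation ratio is $1+\frac43(1+\epsilon)$. If an optimal cut $(A^*,B^*,C^*)$ satisfies $\lambda w(C^*)\le\min\{w(A^*),w(B^*)\}$ for some $\lambda>0$, the ratio is at most $\frac43(1+\epsilon)(1+\frac1\lambda)$. The factor $\frac43$ disappears from both bounds when the lighter side of that cut has at most a third of the total weight $W$. The running time improves from $O(Wn^{3+2/\epsilon})$ to $O(Wn^5/\epsilon)$, and is also polynomial in $n$, $1/\epsilon$ and $\log W$.

The proof uses closed walks in the ordinary dual graph. A walk around a face of a subgraph meets vertices in a well-parenthesized order, and a grammar with four rules generates all such walks. Trees of cycles, depth reduction and pebble walks are then unnecessary.

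**Keywords:** approximation algorithms, planar graph, quotient cut, vertex separator, context-free grammar

## 1. INTRODUCTION

Many divide-and-conquer algorithms need a cheap set of vertices whose removal splits a graph into two heavy parts. Let $G(V,E)$ be a graph on $n\ge2$ vertices, with nonnegative integer vertex costs $c$ and vertex weights $w$. Both are extended to sets by summation, and $W:=w(V)$. A partition $(A,B,C)$ of $V$ is a *vertex-cut* if no edge joins $A$ to $B$; empty parts are allowed. For $0<b\le1$, its *$b$-limited quotient cost* is

$$q_b(A,B,C):=\frac{c(C)}{\min\{w(A)+w(C),\ w(B)+w(C),\ bW\}}.$$

Throughout, a quotient with denominator $0$ is infinite. The *minimum quotient vertex-cut problem* asks to minimize $q_1$, for which the term $bW$ is redundant. We assume $W\ge2$, since otherwise a cut of the form $(V\setminus\{v\},\emptyset,\{v\})$ is optimal.

Amir, Krauthgamer and Rao [2] gave the first constant factor approximation for this problem in planar graphs. This paper reproves their theorem by a simpler argument.

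### 1.1 Related work

In general graphs, Leighton and Rao [6] obtain ratio $O(\log n)$, and Feige, Hajiaghayi and Lee [4] improve it to $O(\sqrt{\log n})$. The latter paper also obtains ratio $O(1)$ for graphs excluding a fixed minor. Its argument rests on multicommodity flows and metric embedding theorems, and does not give the ratios of [2], which can be arbitrarily close to $1$. We know of no proof of these ratios other than the original one.

For quotient *edge*-cuts in planar graphs it is enough to search over simple cycles of the dual. Rao [10] used this to approximate the optimum, and Park and Phillips [8] to find it exactly in pseudo-polynomial time. Their algorithm was extended to bounded genus by Patel [9], and made faster by Abboud, Cohen-Addad and Klein [1].

### 1.2 Our results

**THEOREM 1.1.** *Let $0<\epsilon\le1$ and $0<b\le1$. Given a planar graph with costs and weights as above, one can find in time*

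$$O\big(\min\{Wn^5/\epsilon,\ \ n^6\log^2W/\epsilon^2\}\big)$$

*a vertex-cut with the following guarantee. Let $(A^*,B^*,C^*)$ be any vertex-cut minimizing $q_b$, and let $m:=\min\{w(A^*),w(B^*)\}$. Put $\rho:=1$ if $m\le W/3$ or $b\le1/3$, and $\rho:=4/3$ otherwise. Then the $b$-limited quotient cost of the output is*

1. *within a factor $1+\rho(1+\epsilon)$ of the minimum;*
2. *within a factor $\rho(1+\epsilon)(1+1/\lambda)$ of the minimum, for every $\lambda>0$ such that $\lambda w(C^*)\le m$.*

For $\epsilon=1/d$ with $d\ge1$, the time is $O(Wn^5d)$, which is $O(Wn^{3+2d})$. Theorem 1.1 therefore contains the main theorem of [2] (Theorem 5.1 there), its $b$-limited version (Theorem 5.2), and the improvement for $m\le W/3$ stated in that paper's abstract. Running times count word operations, where a word holds $O(\log(n+W+c(V)))$ bits.

### 1.3 Techniques

The boundary of a good vertex-cut may return to one vertex many times, and should pay for it only once. The proof in [2] describes this boundary as a forest of cycles and prunes the forest to bounded depth. It then moves the weights from vertices to faces to edges, and searches over walks that carry pebbles. Finally, it decomposes a pebble walk into walks that define cuts.

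We let the walk *cross the edges* leaving the separator instead of passing through its vertices. Each step is labeled by the vertex that the crossed edge leaves. By planarity, the labels contain no pattern $u,v,u,v$, so the walk can be parsed like a string of parentheses, at any depth of nesting. In the other direction, the level sets of the winding number turn any closed walk into a vertex-cut. A short exchange argument keeps the table of the dynamic program small.

Several ingredients come from earlier work. From [2] we take the triangulation, the growth of two regions in Proposition 3.2, the counter-clockwise restriction on free visits, the use of level sets, and the final comparison with one-vertex cuts. Measuring enclosed weight through a spanning tree is due to [8]; see also [9]. Dynamic programming for paths constrained by a grammar is standard (see [3]), as is thinning a table of partial sums (see [5]). Our contribution is the formulation by noncrossing dual walks, the grammar for them, and the exchange argument of Proposition 4.3.

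**Organization.** Section 2 defines walks and their quotient cost. Section 3 shows that a good vertex-cut yields a good noncrossing walk. Section 4 finds a vertex-cut nearly as good as every such walk. Section 5 deduces Theorem 1.1 and a pseudo-approximation for separators.

## 2. PRELIMINARIES

### 2.1 Plane graphs and dual walks

We may assume that the input graph is simple. Add a new vertex adjacent to one vertex of each component, and draw the resulting graph on the sphere. Then place a new vertex in every face and join it to every corner of that face. All new vertices have cost and weight $0$.

A vertex-cut of the input graph extends to the new graph by putting the new vertices in $C$, and a vertex-cut of the new graph restricts to the input graph. Neither operation changes $c(C)$, $w(A)$, $w(B)$ or $w(C)$. So from now on $G$ is a connected loopless plane graph of size $O(n)$, possibly with parallel edges, whose faces are all triangles. We call them *triangles*, and reserve the word *face* for subgraphs of $G$.

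Each edge gives two oppositely directed *darts*, $e$ and $\bar e$. Let $e^-$ and $e^+$ be the triangles to the right and to the left of $e$. Stepping across $e$ from $e^-$ to $e^+$ moves counter-clockwise around the tail of $e$.

A *walk* is a sequence of darts $P=e_1\cdots e_k$ with $e_i^+=e_{i+1}^-$ for all $i<k$; that is, it is a walk in the dual graph. It leads from $e_1^-$ to $e_k^+$, and is *closed* if these coincide. We also allow an empty walk at each triangle. Let $N_P(e)$ be the number of occurrences of $e$ in $P$. The *cost* of $P$ is

$$c(P):=\sum_{v\in V}c(v)\max_{e:\ \mathrm{tail}(e)=v}N_P(e).$$

In particular, a walk with no repeated dart pays once for each vertex that occurs as a tail.

### 2.2 Flux and quotient cost

Fix a rooted spanning tree of $G$, and send $w(v)$ units of flow along it from the root to each vertex $v$. Let $\phi(e)$ be the net flow along the dart $e$, so that $\phi(\bar e)=-\phi(e)$. Writing $\equiv$ for congruence modulo $W$, we have at every vertex $v$, including the root,

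$$\sum_{e:\ \mathrm{head}(e)=v}\phi(e)\equiv w(v).\tag{1}$$

The *flux* of a walk is $\phi(P):=\sum_eN_P(e)\phi(e)$, taken modulo $W$.

Let $\|x\|$ be the distance from $x$ to the nearest multiple of $W$, and let $\|x\|_b:=\min\{\|x\|,bW\}$. Both satisfy the triangle inequality. The *quotient cost* of a closed walk is

$$q_b(P):=c(P)/\|\phi(P)\|_b.$$

By *averaging* we mean the following fact. If nonnegative numbers satisfy $\sum\alpha_i\le\alpha$ and $\sum\beta_i\ge\beta>0$, then $\alpha_i/\beta_i\le\alpha/\beta$ for some $i$.

## 3. STRUCTURAL THEOREM

### 3.1 Definition and statement

A walk is *noncrossing* if it satisfies two conditions.

* **(N1)** No dart is repeated, and for each vertex $v$ the darts with tail $v$ occur in counter-clockwise order around $v$, starting from the first of them.
* **(N2)** The sequence of tails has no subsequence $u,v,u,v$ with $u\ne v$.

Both conditions pass to contiguous sub-walks.

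**THEOREM 3.1.** *Let $(A,B,C)$ be a vertex-cut with $m:=\min\{w(A),w(B)\}>0$, and let $\mu:=\min\{m,(W+m)/4\}$. Then some noncrossing closed walk $P$ satisfies*

$$q_b(P)\le\frac{c(C)}{\min\{\mu,bW\}}.$$

### 3.2 Proof of the structural theorem

We first find a face of suitable weight in a subgraph on $C$, and then walk around it. The *weight* $w(F)$ of a face $F$ of a subgraph is the total weight of the vertices of $G$ in the open region $F$.

#### 3.2.1 A balanced face

**PROPOSITION 3.2.** *Some subgraph $H$ of $G$ with vertex set $C$ has a face $F$ with $\mu\le w(F)\le W-\mu$.*

PROOF. Start with the induced subgraph $H=G[C]$. Two vertices in the same face of $H$ are linked by a sequence of triangles in which consecutive triangles share an edge not in $H$. Such an edge has an endpoint outside $C$, and the vertices of a triangle are pairwise adjacent. The two vertices are therefore connected in $G-C$, so no face meets both $A$ and $B$.

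Thus the faces fall into two classes, each of total weight at most $W-m$. Let $F_1,F_2$ be the two heaviest faces. Among any three faces two are in the same class, so every other face weighs at most $(W-m)/2$.

While both $F_1$ and $F_2$ weigh less than $\mu$, repeat the following step. A third face exists, because the faces weigh at least $2m\ge2\mu$ in total. Since the dual of a plane graph is connected, some third face shares an edge with $F_1$ or $F_2$. Delete this edge from $H$, merging that face into $F_1$ or $F_2$. No vertex is deleted, so the weights add.

At the end, one of $F_1,F_2$ weighs at least $\mu$. If no step was made, it weighs at most $W-m\le W-\mu$. Otherwise it weighs at most $\mu+(W-m)/2$, which is at most $W-\mu$ because $\mu\le(W+m)/4$. $\square$

#### 3.2.2 Walking around a face

**PROPOSITION 3.3.** *Let $H$ be a subgraph of $G$ with vertex set $C$, and let $F$ be a face of $H$. There are noncrossing closed walks $P_1,\dots,P_k$ with $\sum c(P_i)\le c(C)$ and $\sum\phi(P_i)\equiv w(F)$.*

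PROOF. Thicken $H$ by replacing each vertex with a small disc and each edge with a thin band. The boundary of the thickened graph meets $G$ only where an edge not in $H$ leaves a disc.

For a component $J$ of $H$, the boundary of the thickened $J$ consists of simple closed curves, one in each face of $J$. Since $F$ lies within a single face of $J$, at most one of these curves lies in $F$. If there is one, follow it with $J$ on the left and record the edges it crosses, each directed out of the disc at which it is crossed. This gives a closed walk with no repeated dart and with all tails in $J$. Let $P_1,\dots,P_k$ be the walks so obtained. Distinct components are disjoint, so $\sum c(P_i)\le c(C)$.

Each curve bounds a closed disc containing its component $J$. In this disc, the initial segments of the recorded darts form disjoint stars, one for each tail, with their leaves on the curve. The leaves of a star occur along the curve in the same cyclic order as around its center, which gives (N1). Two disjoint paths in a disc cannot have alternating endpoints on its boundary, which gives (N2).

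Together, the walks contain exactly once each dart whose tail is in $C$ and whose edge runs through $F$. Those whose head is also in $C$ come in opposite pairs, and their flows cancel. The others are precisely the darts entering the vertex set $V\cap F$. Summing (1) over this set shows that their total flow is congruent to $w(F)$. $\square$

PROOF OF THEOREM 3.1. Apply Proposition 3.3 to the face given by Proposition 3.2. The walks cost at most $c(C)$ in total, and

$$\sum_i\|\phi(P_i)\|_b\ \ge\ \|w(F)\|_b\ \ge\ \min\{\mu,bW\}.$$

Averaging gives the required walk. $\square$

## 4. ALGORITHM FOR STRUCTURED CUTS

**THEOREM 4.1.** *For $0<\epsilon\le1$, one can find within the time bound of Theorem 1.1 a vertex-cut $(A,B,C)$ such that $q_b(A,B,C)\le(1+\epsilon)\,q_b(P)$ for every noncrossing closed walk $P$.*

**Algorithm outline.** We describe a grammar that generates all noncrossing walks (Section 4.1), and approximately optimize over the closed walks it generates (Section 4.2). The walk we find may fail to be noncrossing. This does no harm, because every closed walk yields a vertex-cut (Section 4.3).

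### 4.1 A grammar for walks

The following rules build walks and give each a *type*. Type $(x,y)$ is for a walk from triangle $x$ to triangle $y$. Type $[e,f]$, where the darts $e,f$ have a common tail, is for a walk that starts with $e$, ends with $f$, and has already paid for that tail.

* **(R1)** The empty walk at a triangle $x$ has type $(x,x)$.
* **(R2)** A single dart $e$ has type $[e,e]$.
* **(R3)** If $P$ has type $[e,f]$ and $Q$ has type $(f^+,g^-)$, then $PQg$ has type $[e,g]$. Here the dart $g$ must have the same tail as $e$, and must come strictly after $f$ in the counter-clockwise order that starts at $e$.
* **(R4)** If $P$ has type $[e,f]$ and $Q$ has type $(f^+,y)$, then $PQ$ has type $(e^-,y)$.

A *derivation* is a tree of rule applications. Its type and flux are those of the walk at its root. Its *price* is the sum of $c(\mathrm{tail}(e))$ over its applications of (R2); the other rules are free.

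**PROPOSITION 4.2.** *(i) Every derivation of a walk $P$ has price at least $c(P)$.*

*(ii) A noncrossing walk $P$ from $x$ to $y$ with $k$ darts has a derivation of type $(x,y)$ with price $c(P)$ and at most $3k+1$ nodes.*

PROOF. (i) The nodes that introduce darts split into chains. Each chain consists of one application of (R2) and the applications of (R3) that successively extend it. A chain introduces distinct darts with a common tail $v$, and pays $c(v)$. Hence $v$ is paid for at least $N_P(e)$ times, for each dart $e$ with tail $v$.

(ii) We use induction on $k$, the case $k=0$ being (R1). Let $v$ be the tail of the first dart, and write

$$P=g_1Q_1g_2Q_2\cdots g_rQ_r,$$

where $g_1,\dots,g_r$ are all the darts of $P$ with tail $v$. No vertex $u$ is a tail in two of the $Q_i$, since that would give the pattern $v,u,v,u$. Therefore $c(P)=c(v)+\sum c(Q_i)$.

Derive each $Q_i$ by induction. Apply (R2) to $g_1$, then (R3) to append $Q_1g_2,\dots,Q_{r-1}g_r$, as (N1) permits, and finally (R4) to append $Q_r$. The price is $c(P)$, and the number of nodes is at most $(r+1)+3(k-r)+r\le3k+1$. $\square$

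### 4.2 A dynamic programming algorithm

Keeping a cheapest derivation for every type and every flux would take time quadratic in $W$. We avoid this by recording only the leading digits of the flux, measured from that of the cheapest derivation.

Let $h:=6|E|+1$. There are $2|E|$ darts, so $h$ bounds the number of nodes in Proposition 4.2(ii). Let $M=2^p$ be the least power of two with $M\ge8h/\epsilon$. Starting from $L_0=\emptyset$, compute sets of derivations $L_1,\dots,L_h$. Round $i$ has three steps.

1. Form all *candidates*. These are the derivations of price at most $c(V)$ obtained by one application of a rule whose arguments, if any, are in $L_{i-1}$.
2. For each type that occurs, choose a cheapest candidate $D_0$. The *offset* $\delta(D)$ of a candidate $D$ of this type is the integer in $(-W/2,W/2]$ congruent to $\phi(D)-\phi(D_0)$. Its *key* is $\delta(D)$ rounded toward zero to $p$ significant binary digits.
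3. Put in $L_i$ one cheapest candidate for each type and key, choosing $D_0$ for key $0$.

**PROPOSITION 4.3.** *For every candidate $D$ in round $i$ and every integer $s$, some $D'\in L_i$ has the same type as $D$, no greater price, and*

$$\|s+\phi(D')\|\ge(1-4/M)\,\|s+\phi(D)\|.$$

PROOF. Let $r:=\|s+\phi(D)\|$. If $\|s+\phi(D_0)\|\ge r$, take $D'=D_0$. Otherwise the triangle inequality gives $|\delta(D)|=\|\phi(D)-\phi(D_0)\|\le2r$. In this case take the member $D'$ of $L_i$ with the type and key of $D$. The two offsets differ by at most $2^{1-p}|\delta(D)|\le4r/M$, and the claim follows. $\square$

**PROPOSITION 4.4.** *For every noncrossing closed walk $P$, the set $L_h$ contains a derivation $D$ of some type $(x,x)$, with price at most $c(P)$ and $\|\phi(D)\|_b\ge\|\phi(P)\|_b/(1+\epsilon)$.*

PROOF. Take the derivation of $P$ from Proposition 4.2(ii), whose price is $c(P)\le c(V)$. Process its nodes in order of decreasing depth, the root having depth $0$. At a node of depth $j$ we replace the current subtree by a member of $L_{h-j}$, as follows.

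The children of the node have already been replaced by members of $L_{h-j-1}$, and no price has increased. So the subtree is a candidate in round $h-j$. Replace it using Proposition 4.3, with $s$ the total flow on the darts introduced outside the subtree. The rules refer only to types, so the whole tree remains a derivation. Its price does not increase, and its value of $\|\phi\|$ is at least $1-4/M$ times what it was.

After at most $h$ replacements the whole derivation belongs to $L_h$. Since $(1-4/M)^h\ge1-\epsilon/2\ge1/(1+\epsilon)$, the claimed inequality holds for $\|\cdot\|$, and hence for $\|\cdot\|_b$. $\square$

### 4.3 A closed walk yields a vertex-cut

**PROPOSITION 4.5.** *Given the counts $N_P$ of a closed walk $P$, one can find with $O(n^2)$ arithmetic operations a vertex-cut $(A,B,C)$ with $q_b(A,B,C)\le q_b(P)$.*

PROOF. Assume $q_b(P)<\infty$, as otherwise any cut will do. By the Jordan curve theorem, $P$ crosses each simple cycle of $G$ equally often in the two directions. Thus $N_P(e)-N_P(\bar e)$ sums to zero around every cycle, and there is a function $\omega:V\to\mathbb Z$, the winding number, with

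$$\omega(\mathrm{head}(e))-\omega(\mathrm{tail}(e))=N_P(e)-N_P(\bar e)\quad\text{for every dart }e.\tag{2}$$

Normalize it so that $\min\omega=0$. For each integer $t$ with $1\le t\le\max\omega$, let $A_t:=\{v:\omega(v)\ge t\}$. Let $C_t$ consist of the vertices outside $A_t$ that have a neighbor in $A_t$, and let $B_t$ consist of the remaining vertices. Each $(A_t,B_t,C_t)$ is a vertex-cut.

For a vertex $v$, let $e$ be a dart with tail $v$ whose head has the largest value of $\omega$. Then $v\in C_t$ exactly when $\omega(v)<t\le\omega(\mathrm{head}(e))$. By (2), this happens for at most $N_P(e)$ values of $t$. Hence

$$\sum_tc(C_t)\le c(P).$$

Next, multiply (2) by $\phi(e)$ and sum over one dart of each edge. Using $\phi(\bar e)=-\phi(e)$ and then (1), we get

$$\phi(P)\equiv\sum_{\text{darts }e}\omega(\mathrm{head}(e))\,\phi(e)\equiv\sum_v\omega(v)w(v)=\sum_tw(A_t).$$

The denominator of $q_b(A_t,B_t,C_t)$ is at least $\min\{w(A_t),W-w(A_t),bW\}=\|w(A_t)\|_b$. By the triangle inequality, these denominators sum to at least $\|\phi(P)\|_b$. Averaging gives a $t$ with $q_b(A_t,B_t,C_t)\le q_b(P)$. There are only $O(n)$ distinct sets $A_t$, and we try them all. $\square$

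PROOF OF THEOREM 4.1. Among the members $D$ of $L_h$ with a type of the form $(x,x)$, choose one minimizing $\mathrm{price}(D)/\|\phi(D)\|_b$. Apply Proposition 4.5 to its walk. The guarantee follows from Propositions 4.2(i) and 4.4.

For the running time, let $K$ be the number of possible keys. We have $K\le W$. Also, at most $2M$ keys have absolute value below $M$, and at most $M$ keys have any given greater bit length. So $K=O(M\log(1+W/M))$. Since $\log(1+x)=O(\sqrt x)$, this gives

$$K^2=O(\min\{MW,\ M^2\log^2W\}).$$

Store each derivation as its price, its flux, its last rule and pointers to the arguments of that rule. The rules have $O(n^3)$ instances, each with at most two arguments, so a round takes time $O(n^3K^2)$. As $h=O(n)$ and $M=O(n/\epsilon)$, the total $O(n^4K^2)$ is within the stated bound.

The chosen walk need not be written out. Its derivation has fewer than $2^h$ nodes, so its dart counts have $O(n)$ bits. One backward pass over the $O(n^3K)$ stored records computes them in time $O(n^4K)$. Proposition 4.5 then takes time $O(n^3)$. $\square$

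## 5. IMPLICATIONS AND APPLICATIONS

### 5.1 Quotient vertex-cuts

PROOF OF THEOREM 1.1. Output the best among the cut of Theorem 4.1 and the cuts $(V\setminus\{v\},\emptyset,\{v\})$ for $v\in V$. Let $q<\infty$ be its $b$-limited quotient cost. Put

$$y:=\min\{m,bW\},\qquad z:=\min\{w(C^*),bW\}.$$

The one-vertex cuts give $q\min\{w(v),bW\}\le c(v)$ for all $v$. Summing over $C^*$ yields

$$qz\le c(C^*).\tag{3}$$

Let $\mu=\min\{m,(W+m)/4\}$. Since $W\ge2m$, we have $\mu\ge\frac34m$. Since $(W+m)/4=\frac34\cdot\frac W3+\frac14m$, we also have $\mu\ge\min\{m,W/3\}$. In each case of the definition of $\rho$, it follows that $\min\{\mu,bW\}\ge y/\rho$. Theorems 3.1 and 4.1 therefore give

$$qy\le\rho(1+\epsilon)\,c(C^*)\tag{4}$$

when $m>0$, and (4) is trivial when $m=0$.

The minimum of $q_b$ is $c(C^*)/\Delta$, where $\Delta=\min\{m+w(C^*),bW\}\le y+z$. Adding (3) and (4) proves part 1. If $\lambda w(C^*)\le m$, then $\Delta\le(1+1/\lambda)y$, and (4) proves part 2. $\square$

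REMARK. Suppose that the input graph has unit costs and weights, and $b=1$. By the theorem of Lipton and Tarjan [7], it has a vertex-cut with $|C|\le\sqrt{8n}$ and $|A|,|B|\le2n/3$. The minimum quotient cost is thus $O(1/\sqrt n)$, so for large $n$ part 2 applies with $\lambda=\Omega(\sqrt n)$. The ratio is then $\rho(1+\epsilon+o(1))$, as in [2].

### 5.2 From quotient cuts to separators

Call a vertex-cut *$\beta$-balanced* if $w(A),w(B)\le\beta W$. The standard greedy reduction (see [10, 6, 2]) gives the following.

**COROLLARY 5.1.** *In a planar graph one can find in polynomial time a $\frac34$-balanced vertex-cut whose cost is $O(1)$ times the minimum cost $c^*$ of a $\frac23$-balanced vertex-cut.*

PROOF. Start with $U=V$. While $w(U)>\frac34W$, apply Theorem 1.1 to $G[U]$ with $b=\epsilon=1$. Name the resulting cut $(A_i,B_i,C_i)$ so that $w(A_i)\le w(B_i)$, and set $U:=B_i$.

In each iteration, the optimal $\frac23$-balanced cut restricts to a cut of $G[U]$ with denominator at least $w(U)-\frac23W>W/12$. Hence $w(A_i\cup C_i)>0$ and $c(C_i)=O(c^*/W)\cdot w(A_i\cup C_i)$. The sets $A_i\cup C_i$ are disjoint, so there are $O(n)$ iterations and $\sum c(C_i)=O(c^*)$.

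Output $(\bigcup A_i,\,U,\,\bigcup C_i)$. If $U'$ is the set split in the last iteration, then $w(\bigcup A_i)\le W-\frac12w(U')<\frac58W$. The output is therefore $\frac34$-balanced. $\square$

## 6. CONCLUDING REMARKS

In [2], the factor $1+\epsilon$ comes from bounding the depth of a tree of cycles, and that depth enters the exponent of the running time. Here it comes only from rounding offsets. If each offset serves as its own key, nothing is lost in Proposition 4.3, and the ratios of Theorem 1.1 hold with $\epsilon=0$ in time $O(W^2n^4)$.

The factor $\frac43$ arises only in Proposition 3.2, where one side of the cut is confined to a single face. The authors of [2] suggest that allowing several regions could lead to an approximation scheme for uniform costs and weights. We do not settle that question.
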